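# On Recursive Feature Elimination in Exponentially Large Kernel Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze recursive feature elimination, which repeatedly deletes the smallest weight of a kernel machine and retrains. Consider a smooth convex loss, a penalty $\mu\|w\|^2$ and data of radius $R$. For $k$ above a constant times $R^2/\mu$, we prove that reducing the model to $k$ features raises the training objective by $O(\mu T^2/k)$, where $T$ is the $\ell_1$ norm of the original weights without the $\lfloor k/80\rfloor$ largest ones. The bound does not involve the dimension, and the features may be arbitrarily correlated. For every weight vector within mild size limits, the bound is optimal in the worst case among all selection rules, up to constant factors in the bound and in $k$. On some tree kernel instances, selecting once and then retraining requires exponentially more fragments. We also prove a weaker bound for the hinge loss.

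## 1 Introduction

A Support Vector Machine (SVM) with a tree kernel assigns weights to exponentially many tree fragments. Pighin and Moschitti (2010), henceforth P&M, make such a model explicit by keeping the heaviest components of its weight vector, or *gradient*. They either reuse these weights (LIN) or re-optimize them (OPT). Their theory shows that the margin decreases by at most $R\|w_{out}\|$, where $w_{out}$ is the discarded part of the gradient.

This leaves two questions open: (1) which property of the gradient determines how many features can be discarded, and (2) whether selection by weight attains that limit. The Euclidean argument does not answer them, since it ignores re-optimization. Retained fragments can take over the role of discarded ones, and this should matter most in highly redundant spaces.

In this paper, we answer both questions for regularized machines with a smooth loss. The selection method is the iteration of OPT, known as Recursive Feature Elimination (RFE) (Guyon et al., 2002). Let $w^*$ be the original gradient, and let $\mathrm{tail}_s(w)$ be the sum of all the $|w_j|$ except the $s$ largest. For the squared hinge loss and a normalized kernel, our main theorem states that the soft margins $\gamma$ and $\gamma_k$, before and after elimination, satisfy

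$$\frac1{\gamma_k^2}\le\frac1{\gamma^2}+7000\,\frac{\mathrm{tail}_{\lfloor k/80\rfloor}(w^*)^2}{k}\qquad\text{for all }k\ge 3500/\mu .$$

More specifically, we provide: (i) this bound for all smooth convex losses, and a resulting comparison with the best subsets of features; (ii) a version for the hinge loss, with an extra term depending on the sample size and polylogarithmically on the dimension; (iii) a version for smooth losses that needs only polylogarithmically many re-optimizations when $R^2/\mu$ is fixed; (iv) a matching lower bound, in general feature spaces, for each sufficiently small gradient; and (v) an exponential separation between RFE and OPT on trees.

The bounds concern the regularized training objective, and the constants are not optimized. They hold for every decay factor, but we obtain an implementation of polynomial size only for small decay factors and trees of bounded degree.

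Section 2 introduces the setting; Section 3 proves the main results; Section 4 discusses earlier work; Section 5 addresses efficiency; Section 6 gives the lower bounds; Section 7 concludes.

## 2 Re-optimization in Tree Kernel Spaces

### 2.1 Regularized Kernel Machines

We are given $\ell$ examples $x_i\in\mathbb R^N$ with $\|x_i\|\le R$ and labels $y_i\in\{-1,+1\}$. The second moments $\sigma_j^2=\frac1\ell\sum_i x_{ij}^2$ satisfy $\sum_j\sigma_j^2\le R^2$. The machine has no separate bias and minimizes

$$F(w)=\frac1\ell\sum_{i=1}^{\ell}\psi(y_i\,w\cdot x_i)+\mu\|w\|^2,$$

where $\mu>0$ and $\psi\ge0$ is convex. We call $\psi$ *$\beta$-smooth* if $\psi'$ is $2\beta$-Lipschitz. The squared hinge loss $(1-z)_+^2$ has $\beta=1$ and the logistic loss has $\beta=1/8$. The hinge loss $(1-z)_+$ is not smooth.

For a set $S$ of features, $w_S$ is the minimizer of $F$ among vectors supported on $S$, and $F_S=F(w_S)$. For the full set we write $w^*$ and $F^*$.

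With the squared hinge loss, the *soft margin* is $\gamma_S=\sqrt{\mu/F_S}$. This is the hard margin obtained after adding $\mu\ell$ to the diagonal of the kernel matrix (Cristianini and Shawe-Taylor, 2000).

### 2.2 Syntactic Tree Kernel (STK)

The features of STK (Collins and Duffy, 2002) are fragments made of whole productions. The size $|f|$ of a fragment is its number of productions. If $f_j$ occurs $t_{ij}$ times in the $i$-th tree, and $0<\lambda\le1$ is the decay factor, then the normalized kernel corresponds to

$$x_{ij}=t_{ij}\lambda^{|f_j|/2}\Big/\sqrt{\textstyle\sum_h t_{ih}^2\lambda^{|f_h|}}$$

(P&M, Eq. 5). Hence $R=1$. Only fragments of training trees matter, so $N\le\ell\,2^\nu$ for trees of at most $\nu$ nodes. Vectors are not renormalized after selection.

### 2.3 The Cost of a Deletion

RFE starts from the full set $S_N$. For $u=N,\dots,k+1$, it computes $w_{S_u}$ and obtains $S_{u-1}$ by deleting a feature of smallest absolute weight. Ties are broken arbitrarily, and $\mu$ stays fixed.

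All we need to know about the objective is the following standard expansion.

**Lemma 1.** *If $\delta$ is supported on $S$, then*

$$F(w_S+\delta)-F_S=\mu\|\delta\|^2+\frac1\ell\sum_i r_i,\qquad r_i\ge0 .$$

*Moreover, $r_i\le\beta(\delta\cdot x_i)^2$ for a $\beta$-smooth loss, and $r_i\le|\delta\cdot x_i|$ for the hinge loss.*

*Proof.* Let $z_i=y_iw_S\cdot x_i$. By optimality, there are subgradients $\psi_i'\in\partial\psi(z_i)$ such that $\frac1\ell\sum_i\psi_i'y_ix_i+2\mu w_S$ vanishes on $S$. The identity therefore holds with

$$r_i=\psi(z_i+y_i\delta\cdot x_i)-\psi(z_i)-\psi_i'\,y_i\delta\cdot x_i. \tag{1}$$

Convexity gives $r_i\ge0$. The upper bounds follow from smoothness and, for the hinge loss, from the fact that all its slopes lie in $[-1,0]$. □

In particular, along a run of RFE,

$$\mu\|w_{S_m}-w_{S_n}\|^2\le F_{S_m}-F_{S_n}\qquad(m<n). \tag{2}$$

## 3 Eliminating Exponentially Many Features

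Each re-optimization can increase the remaining weights, which makes later deletions more expensive. We must show that this effect does not compound over exponentially many steps. We will prove that, when $u$ features remain, the smallest weight is $O(\mathrm{tail}_s(w^*)/u)$.

Throughout, $1\le k<N$, and

$$I=\lceil\log_2(N/k)\rceil,\qquad s=\lfloor k/80\rfloor .$$

### 3.1 Bounding the Deleted Weights

A *path* consists of sets $S_N\supset\dots\supset S_k$ with $|S_u|=u$, and vectors $w^u$ supported on $S_u$. Let $\tau_u=\min_{j\in S_u}|w^u_j|$. The path is *admissible with slack $G$* if

$$\|w^m-w^n\|^2\le\sum_{m<u\le n}C_u,\qquad C_u=(1+\kappa+\kappa_u)\tau_u^2+g_u\tau_u, \tag{3}$$

for all $k\le m<n\le N$, where $\kappa,\kappa_u,g_u$ are nonnegative numbers with

$$\kappa\le\frac1{12I},\qquad\sum_u\kappa_u\le\frac k{3500},\qquad\sum_u g_u\le G .$$

For such a path, we write

$$A_u=\|w^u\|_1,\qquad M_u=u\tau_u,\qquad P=\max_uM_u .$$

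Clearly $M_u\le A_u$. The next lemma shows that, up to small errors, the $\ell_1$ norm can grow over an interval only if $M_u$ exceeds, in mean square, its value at the start of the interval.

**Lemma 2.** *Consider an admissible path and $k\le m<n\le N$. Let $p=1-m/n$, and define the weights $\omega_u=\frac{m}{p\,u(u-1)}$ for $m<u\le n$, which sum to one. Suppose that $M_n\le Q\le P$ and $\sum_u\omega_uM_u^2\le Q^2$. Let*

$$e=\Big(\frac{P^2}{m}\sum_{m<u\le n}\kappa_u+P\sum_{m<u\le n}g_u\Big)^{1/2}.$$

*Then*

$$A_m-A_n\le\min\{\sqrt p\,Q,\;Q-M_n\}+\kappa P/2+e .$$

*Proof.* Taking absolute values of all coordinates preserves Eq. 3, so we may assume that the vectors are nonnegative. Put $Q'=\sqrt{1+\kappa}\,Q\le Q+\kappa P/2$. For $m<u\le n$ we have $m/u^2\le p\,\omega_u$, $m/u^2\le1/m$ and $m/u\le1$. Thus Eq. 3 gives

$$m\|w^m-w^n\|^2\le pQ'^2+e^2. \tag{4}$$

Let $a=A_m-A_n$. We may assume that $a>0$. By the Cauchy–Schwarz inequality on $S_m$, we have $a\le\sqrt m\,\|w^m-w^n\|\le\sqrt p\,Q'+e$. This proves the first bound.

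For the second, let $r=\sum_{j\in S_n\setminus S_m}w^n_j$, so that $r\ge(n-m)\tau_n=pM_n$. The coordinates of $w^m-w^n$ sum to $a+r$ on $S_m$ and to $-r$ on $S_n\setminus S_m$. Applying Cauchy–Schwarz to the two sets separately,

$$\begin{aligned}m\|w^m-w^n\|^2&\ge(a+r)^2+\frac{1-p}{p}r^2\\&\ge(a+pM_n)^2+p(1-p)M_n^2\\&=(1-p)a^2+p(a+M_n)^2 .\end{aligned}$$

Let $x=a+M_n-Q'$. If $x>0$, then $a\ge x$ and $(a+M_n)^2\ge Q'^2+x^2$, so the last expression is at least $pQ'^2+x^2$. Eq. 4 then gives $x\le e$. The same inequality is trivial if $x\le0$, and it implies the second bound. □

We now apply Lemma 2 between moments at which $M_u$ sets a record. The intervals form two interleaved chains. Each increase of the record is charged in full to one chain, but only in part to the other. The $\ell_1$ norm, however, must dominate the record in both.

**Lemma 3.** *Every admissible path satisfies $P\le40\|w^N\|_1+200\,IG$.*

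*Proof.* For $0\le i\le I$, let $d_i=\max\{k,N/2^i\}$ and $P_i=\max\{M_u:d_i\le u\le N\}$. Let $b_i$ be the largest index attaining this maximum. Then

$$N=b_0\ge b_1\ge\dots\ge b_I,\qquad A_{b_i}\ge P_i,\qquad P_I=P .$$

Set $c=\sqrt{2/3}$. Since $b_1\ge N/2$, the first bound of Lemma 2 with $Q=P_1$ gives

$$A_{b_1}\le A_N+cP_1+\kappa P/2+e_1, \tag{5}$$

where $e_1$ is the error term of the interval $(b_1,N]$. An empty interval has error zero and satisfies the inequality trivially.

For $2\le i\le I$, take $m=b_i$, $n=b_{i-2}$ and $d=d_{i-1}=N/2^{i-1}$. Then $m\ge d/2$ and $n\ge2d$. Suppose that $m<n$. In $(m,n]$, the indices $u\ge d$ have $M_u\le P_{i-1}$. The other indices have $M_u\le P_i$, and, if there are any, their total weight is at most

$$\frac{1/m-1/d}{1/m-1/n}\le\frac{1/m-1/d}{1/m-1/(2d)}\le\frac23 .$$

By the triangle inequality for the weighted Euclidean norm, Lemma 2 applies with $Q=P_{i-1}+c(P_i-P_{i-1})$. Since $M_n=P_{i-2}$, its second bound gives

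$$A_{b_i}\le A_{b_{i-2}}+(P_{i-1}-P_{i-2})+c(P_i-P_{i-1})+\kappa P/2+e_i. \tag{6}$$

This also holds when $m=n$, with $e_i=0$. Adding Eq. 5 and all instances of Eq. 6, we obtain

$$A_{b_I}+A_{b_{I-1}}\le2A_N+P_{I-1}+cP+I\kappa P/2+\sum_ie_i .$$

The left-hand side is at least $P+P_{I-1}$. Therefore

$$(1-c)P\le2A_N+P/24+\sum_ie_i. \tag{7}$$

It remains to bound the errors. Let $K_i$ and $G_i$ be the sums of $\kappa_u$ and $g_u$ over the $i$-th interval, so that $e_i\le P\sqrt{K_i/d_i}+\sqrt{PG_i}$. Each index belongs to at most two intervals, and $\sum_{i=1}^I1/d_i\le3/k$. Hence, by Cauchy–Schwarz and the inequality of arithmetic and geometric means,

$$\sum_ie_i\le P\sqrt{6/3500}+\sqrt{2IGP}\le P/24+P/20+10\,IG .$$

Since $1-c-\frac1{12}-\frac1{20}>\frac1{20}$, Eq. 7 yields $P/20\le2A_N+10\,IG$. □

By truncating the weights, we can remove the heaviest features from this estimate.

**Lemma 4.** *For an admissible path, let $T=\mathrm{tail}_s(w^N)+5IG$. Then $u\tau_u\le80T$ for all $u$, and $\sum_{u>k}C_u\le7000\,T^2/k$.*

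*Proof.* Fix $h>80T/k$ and let $v^u_j=\min\{|w^u_j|,h\}$. Let $k'$ be the largest index with $\tau_{k'}>h$, or $k'=k$ if there is none.

Truncation does not increase distances, and it does not change $\tau_u$ for $u>k'$. So, if $k'<N$, the vectors $v^N,\dots,v^{k'}$ form an admissible path with $k'$ in place of $k$. Moreover, $\|v^N\|_1\le sh+\mathrm{tail}_s(w^N)$. For $k'\le u\le N$, Lemma 3 gives

$$u\min\{\tau_u,h\}\le40sh+40T<kh .$$

If $k'=N$, the same inequality follows from $N\min\{\tau_N,h\}\le\|v^N\|_1$.

Taking $u=k'$ rules out $\tau_{k'}>h$. Thus $k'=k$ and $u\tau_u<kh$ for all $u$. Letting $h$ decrease to $80T/k$ proves the first claim.

For the second, we use $\sum_{u>k}u^{-2}\le1/k$ and $G\le80T/400$:

$$\sum_{u>k}C_u\le\frac{(80T)^2}{k}\Big(1+\frac1{12}+\frac1{3500}+\frac1{400}\Big)\le\frac{7000\,T^2}{k}.\qquad\square$$

### 3.2 Smooth Losses

**Theorem 1.** *Let the loss be convex and $\beta$-smooth, and suppose that*

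$$\sum_j\Big(\beta\sigma_j^2-\frac{\mu}{12I}\Big)_+\le\frac{\mu k}{3500}. \tag{8}$$

*Then the set $S_k$ selected by RFE satisfies*

$$F_{S_k}-F^*\le7000\,\mu\,\frac{\mathrm{tail}_s(w^*)^2}{k}.$$

*Proof.* Let $w^u=w_{S_u}$, and let $j$ be the feature deleted from $S_u$. Setting its weight to zero gives a vector supported on $S_{u-1}$. By Lemma 1,

$$F_{S_{u-1}}-F_{S_u}\le(\mu+\beta\sigma_j^2)\tau_u^2\le\mu C_u,$$

where $\kappa=1/(12I)$, $\kappa_u=(\beta\sigma_j^2/\mu-\kappa)_+$ and $g_u=0$. By Eqs. 2 and 8, the path is admissible with slack zero. Summing over $u$ and applying Lemma 4 gives the result. □

**Remark 1.** *Eq. 8 holds if $k\ge3500\beta R^2/\mu$, whatever the dimension. It also holds if $\mu\ge12\beta I\max_j\sigma_j^2$, whatever the radius. Neither condition restricts the correlations among features.*

**Remark 2.** *Dividing by $\mu$ gives the margin inequality of Section 1. For normalized STK with the squared hinge loss, $O(\gamma^2\|w^*\|_1^2/\varepsilon+1/\mu)$ fragments therefore ensure $\gamma_k^2\ge\gamma^2/(1+\varepsilon)$, for every $\lambda$. The norm $\|w^*\|_1$ may itself be large.*

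**Remark 3.** *For LIN and OPT with $k$ features, Lemma 1 gives an excess of at most $(\mu+\beta R^2)\|w_{out}\|^2\le(\mu+\beta R^2)\,\mathrm{tail}_s(w^*)^2/(k-s)$. Recursion removes the term $\beta R^2$. Section 6.2 shows that a single re-optimization does not.*

The theorem also compares RFE with exhaustive search. Let $E_j=\min_{|S|\le j}F_S-F^*$ be the excess of the best set of $j$ features.

**Corollary 1.** *Under the assumptions of Theorem 1, if $k\ge80$, then*

$$F_{S_k}-F^*\le88\Big(\sum_{r\ge0}\sqrt{2^rE_{2^rs}}\Big)^2 .$$

*In particular, if $E_j\le\Theta j^{-q}$ for some $q>1$ and all $j\ge s$, then the excess of RFE is $O_q(\Theta k^{-q})$.*

*Proof.* By Lemma 1, the weights of $w^*$ outside its $j$ largest have squared norm at most $E_j/\mu$. The absolute weights with ranks in $(j,2j]$ thus sum to at most $\sqrt{jE_j/\mu}$. Add these bounds for $j=s,2s,4s,\dots$, and apply Theorem 1 with $7000s/k\le88$. □

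In other words, RFE attains every polynomial rate faster than $1/k$ that the best subsets attain.

### 3.3 The Hinge Loss

Without smoothness, a deletion can have a cost linear in the deleted weight. However, all but a few of the deleted features are well approximated by those that remain.

**Theorem 2.** *Consider the hinge loss with any $\mu>0$, and let $\Gamma=\ell\log_2(1+N/\ell)$. If $k\ge3500\,\Gamma$, then RFE satisfies*

$$F_{S_k}-F^*\le\frac{7000\,\mu}{k}\Big(\mathrm{tail}_s(w^*)+\frac{10\,IR\sqrt\Gamma}{\mu}\Big)^2 .$$

*Proof.* Let $w^u=w_{S_u}$ and $z_j=(x_{1j},\dots,x_{\ell j})^\top/\sqrt\ell$. Let $Z_u$ have columns $z_j$ for $j\in S_u$, and put $H_u=\frac{R^2}{N}\mathrm{Id}+Z_uZ_u^\top$.

If $j$ is deleted from $S_u$, define $q_u=z_j^\top H_{u-1}^{-1}z_j$. Then $\det H_u=(1+q_u)\det H_{u-1}$. Also, $H_k\succeq\frac{R^2}{N}\mathrm{Id}$, and the trace of $NH_N/R^2$ is at most $\ell+N$. Consequently,

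$$\sum_u\min\{q_u,1\}\le\sum_u\log_2(1+q_u)\le\log_2\det(NH_N/R^2)\le\Gamma .$$

Suppose that $q_u\le1$. The vector $a=Z_{u-1}^\top H_{u-1}^{-1}z_j$ satisfies $z_j-Z_{u-1}a=\frac{R^2}{N}H_{u-1}^{-1}z_j$, and hence

$$\|a\|^2+\frac N{R^2}\|z_j-Z_{u-1}a\|^2=q_u .$$

Set the weight of $j$ to zero and add $w_j^ua$ to the remaining weights. This change $\delta$ has $\|\delta\|^2\le(1+q_u)\tau_u^2$ and $\frac1\ell\sum_i|\delta\cdot x_i|\le\tau_uR\sqrt{q_u/N}$. By Lemma 1, $F_{S_{u-1}}-F_{S_u}\le\mu C_u$ with $\kappa=0$, $\kappa_u=q_u$ and $g_u=R\sqrt{q_u/N}/\mu$.

If $q_u>1$, we only set the weight of $j$ to zero. The same inequality then holds with $\kappa_u=0$ and $g_u=\sigma_j/\mu$. There are at most $\Gamma$ such steps.

Thus $\sum_u\kappa_u\le\Gamma\le k/3500$. By Cauchy–Schwarz, each of the two kinds of step contributes at most $R\sqrt\Gamma/\mu$ to $\sum_ug_u$. By Eq. 2, the path is admissible with slack $2R\sqrt\Gamma/\mu$, and Lemma 4 applies. □

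## 4 Previous Work

Feature mining in kernel spaces for language was studied by Kudo and Matsumoto (2003) and Suzuki and Isozaki (2005). The idea of analyzing fragment selection through the gradient, and the distinction between LIN and OPT, come from P&M.

RFE is due to Guyon et al. (2002). A closely related procedure for neural networks is iterative magnitude pruning (Frankle and Carbin, 2019). The closest analyses concern the recovery of a true set of features. Couvreur and Bresler (2000) treat backward least-squares selection under small noise. Dasgupta et al. (2019) prove asymptotic consistency for a variant that ranks features by regularized risk. Elesedy et al. (2020) prove support recovery for magnitude pruning under a nullspace condition, with a sample size depending on the smallest nonzero covariance eigenvalue. Theorem 1 needs neither a true sparse model nor an eigenvalue bound. To our knowledge, it is the first guarantee for RFE in terms of the $\ell_1$ tail of the initial solution.

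Other selection methods are better understood. Paul et al. (2015) preserve SVM margins by selecting and rescaling a number of features proportional to the number of support vectors or to the rank of the data. Maurey's importance sampling (Pisier, 1981) and forward greedy selection (Shalev-Shwartz et al., 2010) give rates of the form $\|w\|_1^2/k$. Forward selection achieves this against any comparison vector, which we do not claim for RFE. Ye et al. (2020) prove rates for forward selection of neurons, and show that its backward counterpart, which does not re-optimize the weights, fails to attain them. Thus the existence of good sparse models was known. Our contribution is that deleting the smallest weight finds them.

The tail form of our bound is familiar from compressed sensing (Cohen et al., 2009), where it requires assumptions on the measurement matrix. The second-order estimate of a deletion goes back to LeCun et al. (1990). The determinant argument in Theorem 2 is the standard elliptical potential argument, e.g. (Abbasi-Yadkori et al., 2011). The new ingredient is the argument of Lemmas 2–4.

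## 5 Eliminating Fragments Efficiently

### 5.1 Fewer Re-optimizations

Algorithm 5.1 deletes a fraction of the features in each round.

**Algorithm 5.1:** BATCH_ELIMINATION($k,\theta$)

```
S ← all features
while |S| > k
    compute w_S
    b ← min(|S| − k, max(1, floor(θ|S|/(1+θ))))
    delete from S the b features of smallest absolute weight
return w_S
```

**Theorem 3.** *Let the loss be convex and $\beta$-smooth, let $k\ge3500\beta R^2/\mu$, and set $\theta=\min\{1,\mu/(1600\beta R^2I)\}$. Then Algorithm 5.1 performs at most $1+3I/\theta$ rounds, and its output has excess at most $28000\,\mu\,\mathrm{tail}_s(w^*)^2/k$.*

*Proof.* Each round but the last deletes at least a fraction $\theta/4$ of the features, which gives the number of rounds.

We view each round as deleting its features one at a time, in increasing order of absolute weight. A round that starts with $n_0$ features has indices $n_0-b<u\le n_0$. For these, let $w^u$ be the restriction of $w_{S_{n_0}}$ to $S_u$, let $j(u)$ be the next feature deleted, and let $b(u)=b$. Finally, let $w^k=w_{S_k}$.

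Apply Lemma 1 and Cauchy–Schwarz in each round. For every starting index $n_0$ and every $m\le n_0$, we obtain

$$\mu\|w^m-w^{n_0}\|^2\le F(w^m)-F(w^{n_0})\le\sum_{m<u\le n_0}\big(\mu+\beta\,b(u)\sigma_{j(u)}^2\big)\tau_u^2. \tag{9}$$

Set $\kappa=0$. In rounds with $b=1$, set $\kappa_u=\beta\sigma_{j(u)}^2/\mu$ and $g_u=0$. In the other rounds, set $\kappa_u=0$ and

$$g_u=\frac{\beta b\,\tau_u}{\mu}\big(\sigma_{j(u)}^2+V_u\big).$$

Here $V_u$ is the sum of $\sigma_j^2$ over the batch if $u$ is the last deletion of the round, and zero otherwise. Note that $\sum_u\kappa_u\le\beta R^2/\mu\le k/3500$.

We verify Eq. 3. If $m$ and $n$ belong to the same round, then $\|w^m-w^n\|^2=\sum_{m<u\le n}\tau_u^2$. Otherwise, let $n_0$ be the start of the round containing $n$. Then

$$\|w^m-w^n\|^2=\|w^m-w^{n_0}\|^2-\sum_{n<u\le n_0}\tau_u^2 .$$

After substituting Eq. 9, the only terms outside $(m,n]$ are $\beta b\,\sigma_{j(u)}^2\tau_u^2/\mu$ for $n<u\le n_0$. They are covered by the term $V_u$ of the last deletion of that round, which lies in $(m,n]$ and has the largest $\tau_u$ in the round. So the path is admissible.

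When $b\ge2$, we have $b\le\theta u$ throughout the round. Hence $\sum_ug_u\le2\theta\beta R^2P/\mu$, and we may take $G=P/(800I)$. Lemma 4 gives $P\le80\,\mathrm{tail}_s(w^*)+P/2$, so that $5IG=P/160\le\mathrm{tail}_s(w^*)$. The second claim of Lemma 4, together with Eq. 9 for $m=k$ and $n_0=N$, completes the proof. □

**Remark 4.** *For normalized STK, the squared hinge loss and $\mu\le1$, this amounts to $O((\nu+\log\ell)^2/\mu)$ repetitions of OPT. The first rounds still involve exponentially many fragments.*

### 5.2 Smaller Initial Spaces

For small decay factors, we can avoid those rounds by a size cutoff, in the spirit of Lemma 2 of P&M.

**Corollary 2.** *Fix $d$ and $\lambda<(\mathrm ed)^{-2}$. Consider normalized STK with the squared hinge loss, on trees having $n$ nodes in total and at most $d$ children per node. Let $\mu,\varepsilon\in(0,1]$ and $k\ge3500/\mu$. For some $\eta=O(\log(n/(\mu\varepsilon)))$, the set $S$ of fragments of size at most $\eta$ has cardinality polynomial in $n/(\mu\varepsilon)$, and RFE started from $S$ returns at most $k$ fragments with objective at most*

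$$F^*+14000\,\mu\,\mathrm{tail}_s(w^*)^2/k+\varepsilon .$$

*Proof.* By the Fuss–Catalan count of rooted subtrees, at most $\binom{dr}{r}\le(\mathrm ed)^r$ fragments of size $r$ are rooted at any node. Thus $|S|\le2n(\mathrm ed)^\eta$. Each fragment occurs at most $n$ times, and each unnormalized vector has squared norm at least $\lambda$. So the part of any $x_i$ outside $S$ has squared norm at most $n^2(\mathrm ed\lambda)^\eta/\lambda$.

By optimality, $w^*=\frac1{\mu\ell}\sum_i\xi_iy_ix_i$ with $\xi_i=(1-y_iw^*\cdot x_i)_+$, and $\frac1\ell\sum_i\xi_i\le\sqrt{F^*}\le1$. Restricting $w^*$ to $S$ and applying Lemma 1, we get

$$D:=F_S-F^*\le\frac{2n^2(\mathrm ed\lambda)^\eta}{\lambda\mu^2}.$$

Since $\mathrm e^2d^2\lambda<1$, a logarithmic $\eta$ ensures $14001\,|S|D\le\varepsilon$. If $|S|\le k$, we are done.

Otherwise, Lemma 1 gives $\|w_S-w^*\|^2\le D/\mu$, and therefore $\mathrm{tail}_s(w_S)\le\mathrm{tail}_s(w^*)+\sqrt{|S|D/\mu}$. Theorem 1, applied within $S$, bounds the total excess by $D+14000\big(\mu\,\mathrm{tail}_s(w^*)^2+|S|D\big)/k$. □

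## 6 Model Comparison

### 6.1 Comparison with Arbitrary Selection Rules

The next theorem shows that the $\ell_1$ tail is the right quantity for each individual gradient. It concerns general feature vectors, which need not come from trees.

**Theorem 4.** *Let $k\ge\max\{3500,24I\}$, and let $w\in\mathbb R^N$ satisfy $\mu\|w\|^2\le1/8$ and $0<\mu\,\mathrm{tail}_k(w)^2/k\le1/4$. There is a training set for the squared hinge loss such that $w^*=w$, Eq. 8 holds, and every set $S$ of at most $k$ features has*

$$F_S-F^*\ge\mu\,\frac{\mathrm{tail}_{2k}(w)^2}{2k}.$$

*Proof.* After permuting features and changing their signs, we may assume that $w_1\ge\dots\ge w_N\ge0$. Let $B=\mathrm{tail}_k(w)$. Choose a rational $p\in[\mu B^2/k,\,2\mu B^2/k]$, so that $p\le1/2$. Choose $\zeta\in(0,1/2]$ with $(1-p)\zeta(1-\zeta)=\mu\|w\|^2$.

All labels are $+1$; replacing any example $(x,+1)$ by $(-x,-1)$ would change nothing. A fraction $p$ of the examples equal $x'$, where $x'_j=1/B$ for $j>k$ and $x'_j=0$ otherwise. The others equal $x''=\zeta w/\|w\|^2$. Since $w\cdot x'=1$ and $w\cdot x''=\zeta$, the choice of $\zeta$ gives $\nabla F(w)=0$. Hence $w^*=w$.

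The examples $x'$ contribute at most $2\mu/k\le\mu/(12I)$ to each $\sigma_j^2$. The examples $x''$ contribute $\mu\zeta/(1-\zeta)\le\mu$ to $\sum_j\sigma_j^2$. So Eq. 8 holds.

Now let $\delta=w_S-w$, and define

$$a=\sum_{j\in S,\,j>k}\delta_j,\qquad r=\sum_{j\notin S,\,j>k}w_j\ge\mathrm{tail}_{2k}(w).$$

Then $\|\delta\|^2\ge a^2/k$ and $1-w_S\cdot x'=(r-a)/B$. By Lemma 1 and Eq. 1,

$$F_S-F^*\ge\frac\mu k\big(a^2+(r-a)_+^2\big)\ge\frac{\mu r^2}{2k}.\qquad\square$$

### 6.2 Comparison with P&M

**Proposition 1.** *For every $r\ge1$, there are two labeled trees with $O(r)$ nodes and a value of $\mu$ with the following property, for normalized STK with $\lambda=1$ and the squared hinge loss. For all $k\le2^r$, every linear model on the $k$ heaviest fragments has training loss at least $1/2$, whereas RFE attains $F_{S_k}=O(r/k)$.*

*Proof.* Each tree is a root above a row of pre-terminals, $r+1$ in the first tree and $r$ in the second. All symbols are distinct, and the trees have opposite labels. They contain $N_1=2^{r+1}+r+1$ and $N_2=2^r+r$ fragments, each occurring once.

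The objective separates over the two trees, and each fragment of tree $i$ has absolute weight $1/((1+2\mu)\sqrt{N_i})$. So the $k$ heaviest fragments all belong to the second tree, and the first tree receives score zero.

Take $\mu=6(r+3)/2^r$. Since $N\le2^{r+3}$, we have $\sigma_j^2\le2^{-r-1}\le\mu/(12I)$, and Eq. 8 holds. Moreover, $F^*\le2\mu$ and $\mu\|w^*\|_1^2\le2\mu N\le96(r+3)$. Theorem 1 gives the claim. □

Thus LIN and OPT need more than $2^r$ fragments to classify both trees, while RFE needs $O(r)$.

### 6.3 The Role of Regularization

Some hypothesis such as Eq. 8 is necessary.

**Proposition 2.** *For every $k$, there is a training set with $N=\ell=2k$ and features in $[0,1]$ with the following property, for both the hinge and the squared hinge loss. As $\mu\to0$, we have $F^*\to0$ and $\|w^*\|_1$ stays bounded, but the training loss of RFE with $k$ features is eventually at least $1/2$.*

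*Proof.* Choose $1/2\le a_1<\dots<a_k\le1$, and let $h_t=\sum_{j>t}a_j^2$. For $t=0,\dots,k$, define a positive example $x_t$. It has value $a_j$ on the features $j\le t$, zero on the features $t<j\le k$, and $h_t/(2k)$ on each of $k$ further features. We include $x_k$ with multiplicity $k$.

Suppose that features $1,\dots,t$ have been deleted, with $t<k$. The examples $x_t$ and $x_k$ now have disjoint supports. The shortest vector giving both a score of at least one has weights $a_j/h_t$ for $t<j\le k$, and $2/h_t$ on the further features. It gives every example a score of at least one, so it is the hard-margin solution. Its unique smallest weight belongs to feature $t+1$.

As $\mu\to0$, the regularized solution converges to this vector, since its norm is no larger and its loss tends to zero. The case $t=0$ gives the claims on $F^*$ and $w^*$. For small $\mu$, RFE therefore deletes features $1,\dots,k$ in order. After that, $x_k$, which makes up half of the training set, is the zero vector. □

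## 7 Conclusions

For regularized kernel machines with a smooth loss, under Eq. 8, we have shown that recursive elimination down to $k$ features costs at most a constant times $\mu\,\mathrm{tail}_{\lfloor k/80\rfloor}(w^*)^2/k$. In the range of Theorem 4, no selection rule can guarantee more from the same gradient, up to constants in the cost and in $k$. Selection by gradient components is therefore justified in spaces of arbitrary size and redundancy, provided that it is interleaved with re-optimization. It remains open whether the extra term for the hinge loss can be reduced, and whether the procedure can be simulated in polynomial time for all decay factors.
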